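# ON THE POLYTOPES WHOSE UNIVERSAL TEST SET GIVES FINITE METHODS

Claude

*Autonomous unpublished manuscript*

Graver showed that an improvement process for a linear program stops if it is confined to a finite set of points. He also constructed a universal test set, now called the set of circuits. We ask when these two ideas fit together. For which rational polytopes, described by their facets, can only finitely many points be reached from each rational point by maximal steps along circuits?

Total unimodularity is sufficient, as the flow algorithm suggests. We prove that it is also necessary, up to scaling and change of coordinates, for every polytope of dimension at least five which is not a product.

In dimensions two, three and four there are exceptions. The facet normals of an exception which is not a product form one of the root systems $B_2$, $G_2$, $B_3$, the non-Fano configuration, or a subset of $D_4$. Each of these five systems occurs.

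## 0. Introduction

In [4] Graver treats the simplex and flow algorithms as instances of one process: choose an improving vector from a test set, move along it as far as feasibility allows, and repeat. He constructs a finite set $M$ which contains a test set for every feasible point. For a linear program, his proof that the process stops requires a *finite method*, that is, a finite set of points which no move can leave [4, Proposition 2.7]. The simplex algorithm has one because it visits only vertices. The flow algorithm has one because its denominators never grow.

Our question is whether $M$ gives finite methods for any other reason. If every feasible point lies in one, then every way of choosing improving vectors from $M$ terminates, for every gain function. We consider one polytope at a time, so coincidences among the right-hand sides are allowed to help. It turns out that they can help only in dimensions two, three and four.

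The result is stated in Section 1. In Section 2 we study plane slices with four or more test directions and find that they must be symmetric. Sections 3 and 4 examine how such slices can be stacked, and Section 5 bounds the dimension. The exceptions are constructed in Section 6. Earlier work is discussed in Section 7.

One family will serve as an example throughout. For $n\ge3$ let $X_n$ be given by
$$|u_i|\le 1\quad(i=1,\dots,n),\qquad |u_1|+\dots+|u_n|\le 2 .$$
None of these systems can be made totally unimodular. We will see that every point of the cuboctahedron $X_3$ and of the 24-cell $X_4$ lies in a finite method, and that this fails for $X_5$.

## 1. Notation and definitions

The following notation is fixed.

$D$: a polytope in $\mathbf Q^n$ with non-empty interior, given by $bp\le\beta(b)$ for $b\in S$. Each inequality defines a facet. Equations are removed by passing to the affine hull.

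*Normal*: an element of $S$, regarded as a linear form up to a non-zero factor. The normal *of a facet* is always the outer one.

*Flat*: a subspace on which a set of normals vanishes, and which is defined by their vanishing. A *plane* is a flat of dimension two.

$M$: the primitive integral vectors which span flats of dimension one. These are the *minimal vectors* of [4].

**1.1. Definition.** A *move* replaces $p\in D$ by $p+\alpha v$, where $v\in M$ and $\alpha$ is as large as feasibility allows. The *orbit* of $p$ is the set of points reached from it by sequences of moves. We call $D$ *finitary* if the orbit of every rational point is finite.

Thus $D$ is finitary exactly when each of its points lies in a finite method whose test sets are all the feasible vectors of $M$.

**1.2. Definition.** $S$ is *regular* if, after scaling the normals and changing coordinates, they are the rows of a totally unimodular matrix. $D$ is *decomposable* if $\mathbf Q^n$ is the direct sum of two non-zero subspaces and each normal vanishes on one of them.

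A decomposable polytope is a product, and its orbits are products of orbits. It is therefore enough to treat indecomposable polytopes.

A form $\pm u_1\pm\dots\pm u_n$ is called a *sign vector*. In four variables there are eight of them up to sign. The product of the signs divides these into two sets of four mutually orthogonal vectors, which we call *frames*.

**1.3. Theorem.** *Let $D$ be indecomposable. If $S$ is regular, then $D$ is finitary. If $D$ is finitary and $S$ is not regular, then $n\le4$, and in suitable coordinates the normals are one of the following.*

| $n$ | name | normals |
|---|---|---|
| 2 | $B_2$ | $x,\ y,\ x\pm y$ |
| 2 | $G_2$ | $x,\ y,\ x\pm y,\ 2x+y,\ x+2y$ |
| 3 | $F$ (non-Fano) | $u_1,\ u_2,\ u_3,\ u_1\pm u_2\pm u_3$ |
| 3 | $B_3$ | $x,\ y,\ z,\ x\pm y,\ x\pm z,\ y\pm z$ |
| 4 | subset of $D_4$ | $u_1,\dots,u_4$ and a set of sign vectors containing a frame |

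*There are finitary polytopes with normals $B_2$, $G_2$, $F$, $B_3$ and $D_4$, the last having all eight sign vectors.*

**1.4. Corollary.** *An indecomposable polytope of dimension at least five is finitary if and only if $S$ is regular.*

**1.5. Definition.** The *normals of a flat* $\Phi$ are the non-zero restrictions to $\Phi$ of the normals. A plane is *rich* if it has at least four normals. A *$\Phi$-slice* is a set $D\cap(p+\Phi)$, with $p$ rational, which has the same dimension as $\Phi$.

Moves along minimal vectors in $\Phi$ do not leave a $\Phi$-slice.

**1.6. Proposition.** *If there is no rich plane, then $S$ is regular. If $S$ is regular, then $D$ is finitary.*

**Proof.** There is a rich plane exactly when the matroid of $S$ has a $U_{2,4}$ minor. A matroid with no such minor is binary. A binary matroid representable over $\mathbf Q$ is regular, and its rational representation is unique up to scaling and change of coordinates [9, Chapter 6]. This gives the first statement.

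For a totally unimodular system $bv\in\{0,\pm1\}$ for all $b\in S$ and $v\in M$, so each step length is a slack $\beta(b)-bp$. A common denominator of $p$ and $\beta$ then serves for the whole orbit, which is bounded. ∎

**1.7. Proposition.** *Each normal of a flat $\Phi$ belongs to a facet of some $\Phi$-slice. If the normals of $\Phi$ are divided into two non-empty sets, then some $\Phi$-slice meeting the interior of $D$ has a facet from each set.*

**Proof.** For the first statement, take the slice through a relative interior point of the corresponding facet of $D$. For the second, note that the real slices vary continuously over the interior of the projection of $D$ along $\Phi$, which is connected. Those with a facet from a given set form a non-empty open subset. The two open subsets cover, so they have a rational point in common. ∎

**1.8. Definition.** An *extension* of a flat $\Phi$ is a flat $\Psi\supset\Phi$ of one more dimension. Let $w$ be the normal of $\Psi$ which vanishes on $\Phi$. The other normals of $\Psi$ cut out an affine arrangement in the hyperplane $w=1$, called the *picture*. The extension is *split* if all hyperplanes of the picture have a common point.

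The vertices of the picture are multiples of minimal vectors. Each normal of $\Phi$ gives a non-empty *class* of parallel hyperplanes in the picture.

We regard $w$ as height. A $\Psi$-slice $Q$ has horizontal *sections*, and those at interior rational heights are $\Phi$-slices. The heights fall into finitely many intervals, called *stretches*, on each of which the facets of the sections come from the same facets of $Q$. If a facet of the section is $bp=\beta+\lambda w$ on a stretch, then $bp=\lambda$ belongs to the picture.

**1.9. Proposition.** *If $D$ is indecomposable, every flat other than $0$ and $\mathbf Q^n$ has an extension which is not split.*

**Proof.** The extensions of $\Phi$ together span $\mathbf Q^n$. If all are split, their common points span a subspace $W$ with $\Phi+W=\mathbf Q^n$, and every normal vanishes on $\Phi$ or on $W$. Since the normals span the dual space, $\Phi\cap W=0$. Hence $D$ is decomposable. ∎

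In Sections 2–5 we assume that $D$ is finitary.

## 2. Slices of a rich plane

**2.1. Proposition.** *Let $L$ be a plane with $k\ge4$ normals, and let $P$ be an $L$-slice.*

(1) *If $k=4$, there are affine coordinates in which the normals are $x,y,x\pm y$ and*
$$P=\{|x|\le A,\ |y|\le B,\ |x|+|y|\le C\}.$$

(2) *If $k\ge5$, there is a Euclidean structure in which the angles between normals are multiples of $30^\circ$. In it, $P$ is a regular hexagon, or a dodecagon which is the intersection of two concentric regular hexagons.*

*In both cases $P$ is centrally symmetric.*

**Proof.** The points reached from the vertices of $P$ by moves in $L$ form a finite set $p_0,\dots,p_{N-1}$, in cyclic order on the boundary. Parametrize the boundary by $\gamma(t)$, with $t$ taken modulo $2\pi$, linearly between the values $\gamma(2\pi m/N)=p_m$.

Let $b_0,\dots,b_{2k-1}$ be the normals of $L$, with both signs, in cyclic order. The edge or vertex on which $b_j$ is greatest is the image of an arc, with midpoint $\theta_j$ and half-length $r_j\ge0$. Every edge arises in this way, so
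$$g_j:=\theta_{j+1}-\theta_j=r_j+r_{j+1}.\tag{a}$$
Moves along the kernel of $b_j$ pair off the points $p_m$ on the two sides of $P$. Hence the reflection $\sigma_j(t)=2\theta_j-t$ satisfies
$$b_j\gamma(\sigma_jt)=b_j\gamma(t),\tag{b}$$
and $\theta_{j+k}=\theta_j+\pi$. All the $\theta_j$ are rational multiples of $\pi$.

The function $b_j\gamma(\theta_j+t)$ is even, non-constant, and non-increasing for $0\le t\le\pi$. Thus the real linear map $b\mapsto\int b\gamma(t)e^{it}\,dt$ sends $b_j$ to a positive multiple of $e^{i\theta_j}$. This map is injective. Otherwise each $g_j$ would be $0$ or $\pi$, and some gap $\pi$ would lie between two gaps $0$, contrary to (a). We use the map to define a Euclidean structure, in which $b_j$ has direction $\theta_j$.

Suppose $\sigma_j$ carries a point $t$ on edge $l$ to a point $t'$ on edge $l'$. Differentiating (b) gives
$$|\gamma'(t)|\,|\sin(\theta_l-\theta_j)|=|\gamma'(t')|\,|\sin(\theta_{l'}-\theta_j)|.\tag{c}$$
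In particular, two edges whose arcs are interchanged by $\sigma_j$ have equal length, provided their normals are not $\pm b_j$.

The normals are rational, so their cross ratios are rational. We combine this with a standard fact. For each prime $q$, extend the valuation $\mathrm{ord}_q$ to the algebraic numbers. If $\zeta\ne1$ is a root of unity, then $\mathrm{ord}_q(1-\zeta)$ is $1/\varphi(q^e)$ when $\zeta$ has order $q^e$, and $0$ otherwise. It is therefore at most $\frac12$, except that $\mathrm{ord}_2(1-\zeta)=1$ for $\zeta=-1$.

*The case $k=4$.* From (a) and $g_{j+4}=g_j$ we see that $r_{j+4}-r_j$ alternates in sign with $j$. It also changes sign when $j$ increases by $4$, so it is zero. Hence $g_0+g_2=g_1+g_3=\pi/2$, and
$$\frac{\sin g_0\sin g_2}{\sin g_1\sin g_3}=\frac{\sin 2g_0}{\sin 2g_1}$$
is rational. This number has the form $|1-\zeta|/|1-\zeta'|$, and all its valuations are integers. So either the two sines are equal, or they are $1$ and $\frac12$.

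Suppose they are equal. After shifting the indices, $g_0+g_1=\pi/2$, $g_2=g_1$ and $g_3=g_0$. Then $r_1=r_3=r_5=r_7$, and $\sigma_0,\sigma_2$ permute these four arcs transitively. The four corresponding edges are therefore equal, or all absent. This gives (1).

In the other case we may assume that the gaps are $3,1,3,5$ in units of $15^\circ$, so that the $\theta_j$ are $0,3,4,7,12,15,16,19$. Reversing the orientation if necessary, we have $r_2>0$. Then $r_0>2$ and $r_3\ge2$.

The reflections about $0,4,7,3$, applied in this order, compose to the identity and carry
$$4\to-4\to12\to2\to4 .$$
These points are interior to the arcs with midpoints $4,19,12,0,4$. By (c), the speed near $t=4$ is multiplied along this cycle by
$$\frac{\sin60^\circ}{\sin75^\circ}\cdot\frac{\sin45^\circ}{\sin60^\circ}\cdot1\cdot\frac{\sin45^\circ}{\sin15^\circ}=2,$$
which is impossible.

*The case $k\ge5$.* Put $z_j=e^{2i\theta_j}$ for $0\le j<k$, and $d_{jl}=\mathrm{ord}_2(z_j-z_l)$. For any four of the $z_j$, the three products in Ptolemy's relation have rational ratios, and one is the sum of the other two. Three such numbers cannot have the same 2-adic valuation. Hence, of the sums
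$$d_{12}+d_{34},\qquad d_{13}+d_{24},\qquad d_{14}+d_{23},$$
two are equal and the third exceeds them by a positive integer. This holds for any numbering of the points.

Call $z_j$ and $z_l$ *related* if their quotient has order a power of $2$. This is an equivalence relation, and distinct points are related exactly when $d_{jl}>0$.

Suppose all the points are related. Then the largest of the three sums exceeds $1$, so any four points include an opposite pair. Hence there are five points $\pm z_1,\pm z_2,z_3$, with $0<d_{12},d_{13},d_{23}\le\frac12$. The points $\pm z_1,z_2,z_3$ give $d_{23}=d_{12}+d_{13}$. Likewise $d_{13}=d_{12}+d_{23}$. This forces $d_{12}=0$, a contradiction.

The condition on the sums also excludes four mutually unrelated points. It excludes three related points together with an unrelated one. Thus there are three equivalence classes, each of size at most two. The same condition shows that a class of size two is an opposite pair.

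So the normals include directions $0,\ 90^\circ,\ \tau,\ \tau+90^\circ$, and $\tan^2\tau$ is rational. A rational cosine of a rational multiple of $\pi$ is $0$, $\pm\frac12$ or $\pm1$ [7]. Applied to $\cos2\tau$, this makes $\tau$ a multiple of $30^\circ$ or of $45^\circ$. Odd multiples of $45^\circ$ are related to $0$, so $\tau$ is a multiple of $30^\circ$. For any further direction $\tau'$ the ratio $\tan\tau'/\tan\tau$ is rational, and the same argument applies to $\tau'$.

If $k=6$, then (a) shows that $r_j$ depends only on the parity of $j$. If $k=5$, the gaps are $1,1,1,1,2$ in units of $30^\circ$. Then (a) gives $r_0=r_2=r_4\le1$ and $r_5=2-r_4\le1$, so there are exactly six arcs of positive length, all equal.

In either case the reflections permute the arcs. By (c), edges whose normals differ by $60^\circ$ have equal length. This gives (2). ∎

**2.2. Remark.** Consider an open family of slices whose edges come from the same facets, such as the sections on a stretch. The positions of the edges are affine functions of the parameters. Proposition 2.1 allows only finitely many choices of axes, and each choice imposes linear equations on these positions. So one choice serves for the whole family, and the centre is an affine function of the parameters.

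**2.3. Corollary.** *If $n=2$ and $S$ is not regular, then the normals are $B_2$ or $G_2$.*

**Proof.** Here $D$ is its own slice and every normal belongs to an edge. So $k$ is $4$ or $6$. ∎

## 3. Zigzags and prisms

**3.1. Lemma.** *Let $a$ and $b$ be the normals of adjacent facets of a $\Phi$-slice. Then $av/bv$ has the same value for all minimal vectors $v\in\Phi$ with $av>0>bv$.*

**Proof.** Suppose $v$ and $v'$ give different values. Start on the facet $b$, close to a relative interior point of the common ridge. A move along $v$ ends on the facet $a$, and a move along $-v'$ returns to $b$. Interchanging $v$ and $v'$ if necessary, the two moves multiply the distance from the ridge by a factor strictly between $0$ and $1$.

The lengths of the repeated moves form a geometric series. If we start close enough to the ridge, no other facet is ever met, and the orbit is infinite. ∎

In our example $X_5$, the facets $u_1=1$ and $\sum u_i=2$ are adjacent. The minimal vectors $(1,-1,-1,-1,0)$ and $(1,-1,-1,-1,-2)$ give the ratios $-\frac12$ and $-\frac14$. So $X_5$ is not finitary.

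**3.2. Lemma.** *Let $Q$ be a slice of an extension of a rich plane. Suppose all sections of $Q$ are translates of one polygon which has edges in at least three directions. Then $Q$ is a prism, and every line of the picture passes through the point given by its axis.*

**Proof.** The support function of the section in any direction is concave in $w$. Its sum with the one in the opposite direction is constant, so both are affine. Thus $Q$ is a prism. Take its axis as the $w$-axis.

For each edge normal $b$, the line $bp=0$ is in the picture; call these the *edge lines*. Every side facet is adjacent to the top and to the bottom of $Q$. By Lemma 3.1, $b$ takes at most one positive and at most one negative value on the vertices of the picture.

Let $\ell$ be a line of the picture which misses the origin. If $\ell$ is parallel to no edge line, it meets three edge lines in distinct points. The normal of the edge line through the first point takes two different values of one sign at the other two. This is impossible. It follows that every class contains a line through the origin.

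Now $\ell$ is parallel to an edge line, and it meets at least three lines through the origin in distinct points. At least two of these are edge lines. One of those has two of the points on the same side, and we reach the same contradiction. ∎

We will also use the following observation. Sections vary continuously, and having facets of prescribed kinds is an open condition on the height. Suppose such a condition holds somewhere, and the section changes only by translation on every stretch where it holds. Then it holds at all heights, and all sections are translates.

**3.3. Proposition.** *Every extension of a plane with five or more normals is split.*

**Proof.** Each line of the picture comes from a plane. If it has four or more vertices, Proposition 2.1(2) shows that they form an affine image of a subset of $\{0,\pm1,\pm3\}$.

Take any slice of the extension. Suppose that one of the regular hexagons defining its sections changes size on some stretch. Then the picture contains the sides of a regular hexagon. In suitable affine coordinates these are $y=\pm1$ and $y=\pm2\pm x$. Some class is perpendicular to a pair of sides, so we may assume that the picture also contains a line $x=\tau$.

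The side $y=2-x$ has vertices at $x=0,1,2,3$, and its only other possible vertex is at $x=\frac32$. So $\tau$ is one of these five numbers. The side $y=2+x$ shows that $-\tau$ is also one of them. Hence $\tau=0$.

But the line $x=0$ has vertices at $y=\pm1,\pm2$, and these do not form an affine image of a subset of $\{0,\pm1,\pm3\}$. Thus all sections are translates, and Lemma 3.2 applies. ∎

## 4. Flats of dimension three

In this section and the next, $D$ is also assumed indecomposable, $S$ is not regular, and $n\ge3$.

By Propositions 1.9 and 3.3, every plane has at most four normals. The normals of a rich plane form two *conjugate* pairs, $\{x,y\}$ and $\{x+y,x-y\}$. A slice is *mixed* if it has edges from both pairs. Since the four directions are harmonic, we have:

$(*)$ *In the picture of an extension of a plane, each line has at most three vertices. If it has three, they are equally spaced.*

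**4.1. Lemma.** *The picture of a non-split extension of a rich plane contains the sides of a parallelogram. The sides belong to two conjugate classes, and the diagonals are parallel to the other two classes.*

**Proof.** By Proposition 1.7 some slice $Q$ of the extension has a mixed section. By Lemma 3.2 and the observation following it, there is a stretch on which the sections are mixed and are not translates of each other. Choose coordinates so that on this stretch they are
$$|x|\le A+\lambda w,\qquad |y|\le B+\mu w,\qquad |x|+|y|\le C+\nu w,$$
with all four oblique edges present. If $\nu\ne0$, the lines $x\pm y=\pm\nu$ are the required sides.

Otherwise we may assume that the edges $|x|=A+\lambda w$ are present and that $\lambda=1$. The picture then contains $x=\pm1$ and $x\pm y=0$. It is enough to find the lines $y=\pm1$. If the edges $|y|=B+\mu w$ are present and $\mu\ne0$, then $(*)$ applied to the line $x=y$ gives $|\mu|=1$, and we are done.

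In the remaining case, consider the four facets $\pm x\pm y=C$ of $Q$. Their planes are rich, so they are centrally symmetric. By changing signs, assume that the facet $x+y=C$ has the lowest top among the four.

Use $(x,w)$ as coordinates on this facet. On our stretch its right boundary is $x=A+w$, and its left boundary is $x=\text{constant}\ge0$. By central symmetry the left boundary also has an edge with $dx/dw=1$. By convexity this edge lies above the stretch, and $x>0$ in its interior.

At the heights of this edge, all four oblique facets still contribute edges to the section, so the centre of the section is the origin. The left end of the edge $x+y=C$ has $x>0$, so it does not lie on $-x+y=C$. It therefore lies on an edge with normal $y$, for which $dy/dw=-1$. The opposite edge moves symmetrically. Thus the picture contains $y=\pm1$. ∎

**4.2. Proposition.** *The parallelogram can be chosen so that the picture also contains both diagonals. Hence the normals of a non-split extension of a rich plane include $F$.*

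**Proof.** Let the sides be $x\pm y=\pm1$. Suppose $x=\tau$ is in the picture. Applying $(*)$ to the sides $x+y=\pm1$ gives $\pm\tau\in\{-1,0,\frac12,1,2\}$ for both signs, so $\tau\in\{0,\pm1\}$. The same holds for lines $y=\tau$.

A line $x=\pm1$ has vertices at $y=0,\pm2$, so it excludes the lines $y=\pm1$. After interchanging $x$ and $y$ if necessary, $x=0$ is the only line of its class. If $y=0$ is present we are done. Assume it is absent, and that $y=1$ is present.

The line $x+y=-1$ has the vertices $(0,-1)$, $(-1,0)$, $(-2,1)$, so its plane is rich. Our flat is a non-split extension of that plane too. By Lemma 4.1, two conjugate points of this line each lie on two further lines.

The point $(-1,0)$ is conjugate to the point at infinity, and it lies on only one further line. So $(-2,1)$ lies on two further lines, which must be $y=1$ and $x-y=-3$. In the same way $x+y=3$ is present. The lines $x+y=-1,3$ and $x-y=1,-3$ now bound a parallelogram with diagonals $x=0$ and $y=1$. ∎

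Let us see which normals can be added to $F$. In the picture $u_3=1$, property $(*)$ allows only $u_1=\pm1$, $u_2=\pm1$ and $u_1\pm u_2=0$. So any further normal is some $u_i\pm u_j$, and by symmetry we may take one of them to be $u_1+u_2$. Then $(*)$ excludes all the others except $u_1-u_2$.

Put $x=u_1+u_2$, $y=u_1-u_2$, $z=u_3$. The normals now include
$$x\pm y,\quad x\pm z,\quad y\pm z,\quad x,\quad z.\tag{d}$$
We have shown that *a flat of dimension three with the normals* (d) *can have no other normal except $y$*. Call $x,y,z$ *short* and the other six *long*.

**4.3. Proposition.** *If a flat of dimension three has the normals* (d), *then its normals are $B_3$. Each of its slices which has both a short and a long facet is a translate of a chamfered cube*
$$|x_i|\le A,\qquad |x_i|+|x_j|\le C\quad(i\ne j),\qquad A<C<2A,$$
*where $(x_1,x_2,x_3)=(x,y,z)$.*

**Proof.** The vectors in the following table are minimal whether or not $y$ is a normal. By Lemma 3.1, they show that the listed pairs of facets are never adjacent.

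| facets | vectors |
|---|---|
| $x,\ y+z$ | $(1,-1,0),\ (1,-1,-1)$ |
| $z,\ x+y$ | $(0,-1,1),\ (-1,-1,1)$ |
| $x,\ y-x$ | $(1,0,0),\ (1,-1,0)$ |
| $x,\ z-x$ | $(1,0,0),\ (1,1,-1)$ |
| $x+y,\ z-x$ and $x+y,\ z-y$ | $(1,1,0),\ (1,1,-1)$ |

We may change signs in this table and, if $y$ is a normal, permute the coordinates. Thus a facet $x$ has its neighbours among $\pm y$, $\pm z$, $x\pm y$, $x\pm z$, and it is a rectangle. A facet $x+y$ has its neighbours among $x$, $y$, $\pm(x-y)$, $x\pm z$, $y\pm z$.

Suppose the facets $x$ and $x+y$ are adjacent. The plane of the latter is rich. In the coordinates $(x,z)$, this facet has an edge $x=\text{constant}$ and no edge $z=\text{constant}$. By Proposition 2.1 it is a hexagon. Its four oblique edges have equal extent and lie on the facets $x\pm z$ and $y\pm z$. Its left edge lies on $y$ or on $y-x$.

Pass to the parallel slice on which $x+y$ is smaller by a small $\varepsilon$. The centre determined by the oblique edges moves left by $\varepsilon/2$, while the right edge stays fixed. So the left edge must move by $\varepsilon$. An edge on $y-x$ would move by only $\varepsilon/2$. Hence the left neighbour is $y$.

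By Proposition 1.7 some slice has a facet $\pm x$, say $x$. Being bounded, this facet has a neighbour $y$ or $x+y$. In either case $y$ is a normal, so the normals are $B_3$.

Now take a slice with both kinds of facets. Two of different kinds are adjacent, say $x$ and $x+y$. The facets $x\pm z$ each contain a corner of the rectangle $x$, and hence a side of it. Repeating the argument, we find all six short and all twelve long facets.

The twelve hexagons are connected through their oblique edges, so all these edges have the same extent $\delta/2$ in each coordinate. After a translation the slice is
$$|x_i|\le A_i,\qquad |x_i|+|x_j|\le A_i+A_j-\delta,\qquad 0<\delta<A_i .$$
Suppose $A_2>A_3$. The slice $y+z=A_2-A_3$ of this polytope is
$$|x|\le A_1,\qquad |x|+|z|\le A_1+A_3-\delta,\qquad -A_3+\tfrac\delta2\le z\le\min\{A_3,\ A_2-\tfrac\delta2\}.$$
It has all eight edges and is not centrally symmetric, although its plane is rich. So the $A_i$ are equal. ∎

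**4.4. Proposition.** *If a flat has the normals $B_3$, then $n=3$.*

**Proof.** By Proposition 1.9 it is enough to show that every extension is split. By Proposition 1.7 the extension has a slice $Q$ with a section having both kinds of facets. On any stretch of such sections, coordinates can be chosen so that they are
$$|x_i|\le A+\lambda w,\qquad |x_i|+|x_j|\le C+\nu w .$$
We claim that $\lambda=\nu=0$.

The flat $z=\lambda w$ is an extension of the plane $z=w=0$. Its picture contains
$$x=\pm\lambda,\quad x=\pm\nu\pm\lambda,\qquad y=\pm\lambda,\quad y=\pm\nu\pm\lambda,\qquad x\pm y=\pm\nu .$$
By $(*)$ a class has at most three lines, so $\lambda\nu=0$. If $\lambda=0\ne\nu$, the line $x=\nu$ has five vertices, which is impossible.

Suppose $\nu=0\ne\lambda$, and scale $w$ so that $\lambda=1$. The flat $x=y$ has the normals $x\pm z$, $x\pm w$, $z\pm w$, $x$, $w$, so Proposition 4.3 applies to it. The part of $Q$ with $x=y$ has the short facet $x=C/2$ and the long facet $x+z=C$. It is therefore a chamfered cube, with equal widths in $x$ and $z$. But its width in $x$ is at most $C$, while its width in $z$ is at least $2(A+w)>C$ for $w$ in the stretch. This proves the claim.

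All sections of $Q$ are now translates. As in Lemma 3.2, $Q$ is a prism, and we take its axis as the $w$-axis. Each part $Q\cap\{x_i=0\}$ is a prism over an octagon and is a slice of an extension of a rich plane.

Every normal of the extension other than $w$ is non-zero on one of the three planes $x_i=w=0$. By Lemma 3.2 it vanishes on the axis. So the extension is split. ∎

## 5. The bound on the dimension

We have disposed of the case in which some non-split extension of a rich plane has more than seven normals. Assume now that the normals of every such extension are exactly $F$. Call these flats *$F$-flats*, and call $u_1,u_2,u_3$ their *axes*. By Propositions 1.6 and 1.9 there is at least one $F$-flat.

**5.1. Lemma.** *In an extension of an $F$-flat, the class of each axis has just one member. If the extension is not split, then in suitable coordinates its normals are $u_1,u_2,u_3,w$ and a set of sign vectors containing a frame.*

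**Proof.** Let $u_3=\lambda$ belong to the picture. The lines cut out on it form the picture of an extension of a rich plane. So they are either four concurrent lines, or the sides and diagonals of a parallelogram.

Suppose the class $u_1$ has two members. Then the sides belong to the classes $u_1$ and $u_2$, and there is only one line of class $u_1+u_2$. Fix members $u_1+u_2+u_3=\tau$ and $u_1+u_2-u_3=\tau'$ of the picture. They give the same line, so $\tau-\lambda=\tau'+\lambda$. Hence the class $u_3$ has only one member. But the same reasoning, applied to a member of the class $u_2$, shows that the class $u_3$ has two.

So each axis has one member in its class, which we take to be $u_i=0$. For each of the four sign vectors $\epsilon$ with $\epsilon_1\epsilon_2\epsilon_3=1$, let $T_\epsilon$ be the set of $\tau$ such that $\epsilon u=\tau$ is in the picture.

Two of these vectors, $\epsilon$ and $\epsilon'$, agree in exactly one place $i$, and they are opposite on $u_i=0$. The lines cut out on $u_i=0$ show that $T_\epsilon\cup(-T_{\epsilon'})=\{\pm c_i\}$, where $c_i\ge0$ depends only on $i$. Since $T_\epsilon$ is not empty, the three $c_i$ are equal.

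If they are $0$, the extension is split. Otherwise scale them to $1$. If some $T_\epsilon$ is a single value $\tau$, then every $T_{\epsilon'}$ contains $\tau$. So the four sets always have a common value, and this gives a frame. ∎

**5.2. Corollary.** *An axis of an $F$-flat is the restriction of only one normal of $D$.*

**Proof.** Two normals which restrict to the axis agree on every extension, and the extensions span $\mathbf Q^n$. ∎

**5.3. Proposition.** *There are coordinates in which the normals are $u_1,\dots,u_n$ and a set $T$ of sign vectors. The restriction of $T$ to any four coordinates contains a frame.*

**Proof.** Fix an $F$-flat $\Phi$. Let $u_1,u_2,u_3$ be the normals which restrict to its axes, and let $W$ be the flat on which they vanish. Let $N$ be the set of normals which vanish on $\Phi$. Let $T$ be the set of remaining normals, scaled so that they restrict to sign vectors on $\Phi$.

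Each extension of $\Phi$ meets $W$ in a line, spanned by a vector $v$, and these vectors span $W$. By Lemma 5.1, either $tv=0$ for all $t\in T$, or $v$ can be scaled so that $tv=\pm1$ for all $t\in T$. In the second case call $v$ *active*.

If $v$ is active, the hyperplane $u_1=0$ of its extension is an $F$-flat with axes $u_2,u_3,w$. By Corollary 5.2, only one member $u_v$ of $N$ is non-zero on $v$. This normal vanishes on each of the other vectors $v'$. For the members of $N$ vanishing on $v'$ determine its line, and if $u_v$ were not among them they would all vanish on $v$.

It follows that $\mathbf Q^n$ is the direct sum of two subspaces. One is spanned by $\Phi$ and the active vectors, and the other by the inactive vectors. Every normal vanishes on one of the two. Since $D$ is indecomposable, all the vectors are active, and the $u_v$ complete $u_1,u_2,u_3$ to the required coordinates.

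Finally, suppose three coordinate directions span an $F$-flat. By Lemma 5.1 they carry a frame together with any fourth, so any three of the four span an $F$-flat. Exchanging one coordinate at a time gives the last statement. ∎

For a sign vector $t$, write $t^j$ for the result of reversing its $j$-th sign, and $t^{jk}$ for the result of reversing two.

**5.4. Lemma.** *Let $n\ge5$. Let $G$ be either $D$ or a facet of $D$ with normal $\pm u_1$; in the latter case omit the coordinate $u_1$. Suppose a facet of $G$ with normal $\pm u_j$ is adjacent to one whose normal is a sign vector $t$. Then for each other coordinate $k$, either $t^j$ or $t^{jk}$ is the normal of a facet of $G$.*

**Proof.** The coordinate plane $(u_j,u_k)$ is rich. Take an open family of its slices in $G$ which meet the given ridge and whose edges come from the same facets. These slices are mixed. They have both edges with normals $\pm u_j$, and these lie in fixed positions.

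If the slices also have edges with normals $\pm u_k$, their centre is fixed. The edge opposite to $t$ then comes from a facet with normal $t^{jk}$.

If not, Proposition 2.1 shows that they are hexagons, symmetric in the fixed line midway between the edges $\pm u_j$. The mirror image of the edge $t$ then comes from a facet with normal $t^j$. ∎

**5.5. Proposition.** $n\le4$.

**Proof.** Suppose $n\ge5$. The adjacency graph of the facets is connected. So some facet $G$ with a coordinate normal, say $\pm u_1$, is adjacent to a facet whose normal is a sign vector.

*First, if a facet with sign vector $t$ is adjacent to $G$, then $t^1$ is a normal.* Otherwise Lemma 5.4 makes $t^{12},\dots,t^{15}$ normals. Put $s=t^1$, and change signs so that $s=\sum u_i$. Then $s^1,\dots,s^5$ are normals.

Consider the plane on which $s^1,s^2,s^3$ and all $u_i$ with $i>5$ vanish. On it $u_1=u_2=u_3=-(u_4+u_5)$. The normals $u_4,u_5,u_1,s^4,s^5$ restrict to multiples of
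$$u_4,\quad u_5,\quad u_4+u_5,\quad 2u_4+u_5,\quad u_4+2u_5 .$$
But no plane has five normals.

*Second, let $J$ be a set of four coordinates other than $1$. The sign vectors of the facets of $G$, restricted to $J$, lie in one frame and do not fill it.*

To see this, suppose the restriction of $T$ to $J$ contains a whole frame $f_1,\dots,f_4$. In the coordinate space of $J$, the hyperplane $f_4=0$ is a flat. On it the four $u_i$ are multiples of $f_1\pm f_2\pm f_3$, so it is an $F$-flat with axes $f_1,f_2,f_3$. By Corollary 5.2, $f_1$ is the restriction of only one normal, and similarly for the other $f_m$.

Now if $t$ is adjacent to $G$, then $t$ and $t^1$ have the same restriction to $J$. So this restriction does not belong to a frame which is wholly present. By Proposition 5.3 at least one of the two frames is wholly present, and the statement follows.

*Third, $G$ has no facet with a coordinate normal.* Otherwise some $\pm u_j$ is adjacent in $G$ to a sign vector $t$. Choose $J$ as above with $j\in J$. On $J$ the vector $t^j$ lies in the frame not containing $t$, so it is not the normal of a facet of $G$. By Lemma 5.4, $t^{jk}$ is such a normal for each of the three other $k\in J$. Together with $t$ these fill a frame, contrary to the second statement.

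Thus the facet normals of $G$, restricted to $J$, span at most three dimensions. Then $G$ contains a line, which is impossible. ∎

Propositions 1.6, 4.3, 4.4, 5.3 and 5.5 and Corollary 2.3 prove all of Theorem 1.3 except its last sentence.

## 6. The exceptional polytopes

**6.1. Proposition.** *If each minimal vector is the direction of an affine reflection preserving $D$, then $D$ is finitary.*

**Proof.** The reflections generate a finite group. Consider the chord of $D$ through $p$ in a minimal direction. If $p$ is an end of the chord, a move fixes $p$ or reflects it. If not, the move ends in a face of smaller dimension than the smallest face containing $p$. Induction on this dimension shows that the orbit is finite. ∎

We return to our example. The normals of $X_3$ are $F$, and its minimal vectors are $\pm e_i$ and $\pm e_i\pm e_j$. The normals of $X_4$ are $D_4$, and its minimal vectors are $\pm e_i$, $\pm e_i\pm e_j$ and $(\pm1,\pm1,\pm1,\pm1)$, the directions of the roots of $F_4$. In each case all the corresponding orthogonal reflections are symmetries. So $X_3$ and $X_4$ are finitary.

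The same argument applies to the octagon $|x|,|y|\le2$, $|x|+|y|\le3$, and to the dodecagons of Proposition 2.1(2), which have rational affine images. This accounts for $B_2$ and $G_2$.

For $B_3$ the direction $(1,1,1)$ is minimal but is not a direction of reflection, and a different argument is needed.

**6.2. Proposition.** *The chamfered cube with rational parameters is finitary if $0<\delta\le C/6$, where $\delta=C-A$.*

**Proof.** The minimal vectors are the non-zero vectors in $\{0,\pm1\}^3$. Choose an integer $q$ with $A,C/2\in q^{-1}\mathbf Z$, and let $\Lambda_q$ be the lattice on which all $x_i\pm x_j$ with $i\ne j$ lie in $q^{-1}\mathbf Z$. We first determine which moves from a boundary point can leave $\Lambda_q$.

A move along $(\pm1,\pm1,\pm1)$ has step length in $(2q)^{-1}\mathbf Z$, so it stays in $\Lambda_q$. Any other non-trivial move is a reflection or takes place within a facet.

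On a square facet all coordinates and step lengths lie in $q^{-1}\mathbf Z$. On the hexagon $x+y=C$, a step along $e_3$ has length in $q^{-1}\mathbf Z$. A step along $(1,-1,0)$ has length $\min\{A-x,\ C-|z|-x\}$. This lies in $q^{-1}\mathbf Z$ unless $|z|<\delta$ and $x\ne y$.

Write $a\ge b\ge c$ for the absolute values of the coordinates. We have shown that a move leaving $\Lambda_q$ starts in the interior of a hexagon, with $a\ne b$ and $c<\delta$, and ends on an edge. At its starting point $a-c>C/2-\delta\ge2\delta$.

Let $K$ consist of the edges, the square facets, and the points of the hexagons with $a=b$ or $a-c\le2\delta$. No move from $K\cap\Lambda_q$ leaves $\Lambda_q$. We claim that no move leaves $K$. Reflections preserve $K$, and moves within a facet end on edges. By symmetry it remains to consider a chord through the interior in the direction $(1,1,1)$.

Order the coordinates so that $x_1\ge x_2\ge x_3$. The gaps $h=x_1-x_2$ and $h'=x_2-x_3$ are constant along the chord, and $h+h'<C$. The upper end lies on a square exactly when $h\ge C-2\delta$. Otherwise it lies on the hexagon $x_1+x_2=C$. There $a=b$ means $h=0$, lying on an edge means $h'=0$, and $a-c=\min\{h+h',\ C-h'\}$.

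So the upper end belongs to $K$ exactly when
$$hh'=0,\quad\text{or}\quad h+h'\le2\delta,\quad\text{or}\quad\max\{h,h'\}\ge C-2\delta .$$
The condition for the lower end is obtained by interchanging $h$ and $h'$, so it is the same. This proves the claim.

Now let $p$ be rational, and choose $q$ so that $\Lambda_q$ contains $p$ and all points one move from $p$. Only finitely many moves leave the finite set $D\cap\Lambda_q$ from its boundary points, and they all end in $K$. Their ends lie in $\Lambda_{q'}$ for some multiple $q'$ of $q$. All later points remain in $K\cap\Lambda_{q'}$, so the orbit is finite. ∎

This completes the proof of Theorem 1.3.

## 7. Conclusions and comments

For an indecomposable polytope of dimension at least five, the reason that the flow algorithm has finite methods is the only possible reason. If all orbits are finite, then in suitable coordinates the denominators never grow at all. The property then depends only on the normals and not on the right-hand side. It can also be recognized in polynomial time, by the test for total unimodularity which follows from Seymour's decomposition theorem [10].

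Some questions remain. We have not determined which right-hand sides are finitary in dimensions three and four, nor whether a proper subset of $D_4$ occurs. Our hypothesis concerns every rational starting point, and we do not know what follows from finiteness of the orbits of the vertices alone. Finally, being finitary is a sufficient condition for all improvement processes to stop, and we do not claim that it is necessary. Particular rules, such as steepest descent, stop on every polytope [2].

The closest earlier work is that of Borgwardt and Viss [1]. They prove that circuit walks in totally unimodular polyhedra are integral, which is the argument of Proposition 1.6. They show by plane examples that the converse fails, and they classify the simple polytopes in which every circuit walk follows edges. Corollary 1.4 is a converse of a different kind. It asks only for finiteness, from all rational points, and it allows degenerate polytopes. An example of the zigzag in Lemma 3.1 is given by Hemmecke [6].

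Section 2 owes its method to the work of Gardner and Gritzmann in discrete tomography [3]. They study polygons whose vertices are paired off by chords in prescribed directions. By reducing to affinely regular polygons and applying $p$-adic valuations, they show that a lattice polygon admits at most six such directions. In our setting the edges also have the prescribed directions. This gives relation (a), and with it the symmetry on which the later sections depend. The dynamics of two such pairings is known as the chess billiard [5, 8].
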